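# Learning to Discover without a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian search engine learns its user optimally if its prior is right, but in a large catalog the data are too few to wash out a wrong prior. We determine when the prior can be dispensed with. For a flat catalog and any question pool, one algorithm competes with the Bayesian optimal algorithm of every exchangeable prior. Its regret over $\tau$ interactions is the cost of $\tilde O(\sqrt\tau)$ searches, whatever the number of items, and this rate is optimal. For a taxonomy of depth $h$, the time needed to catch up is a tower of $h-1$ exponentials. With two crossed attributes, the regret is linear. For every symmetry group of the catalog, we also characterize, up to logarithmic factors, how many extra interactions replace the prior.

## 1 Introduction

A catalog of films or songs may hold millions of items, while one user searches it only a few thousand times. A system that adapts its menus to this user must do so long before it has seen most of what the user likes.

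Wen, Kveton and Bhamidipati [16] model this task as repeated *generalized binary search*. The user draws targets from an unknown preference $\pi^*$ over $M$ items, and the system identifies each target by yes/no questions from a fixed pool. Their algorithm, developed further in [17], searches optimally for the posterior mean of $\pi^*$. It is Bayesian optimal when the prior is correct. Their guarantee for an incorrect prior takes effect only after at least $M^2$ interactions. Until then the prior matters. For instance, after $t$ interactions a Dirichlet prior of total weight $\alpha_0$ leaves at most $\alpha_0/(t+\alpha_0)$ for unseen items, even if the user has never repeated a search.

With far fewer than $M$ interactions, no system can in general match an oracle that knows $\pi^*$. It might still match the best *learner*, the Bayesian algorithm with the correct prior. This is the empirical Bayes aim of Robbins [13]. For estimating probabilities on an unstructured alphabet, it has been pursued from Good [8] to competitive distribution estimation [10, 11, 14]. There the optimal cumulative excess log loss is $\tilde\Theta(\tau^{1/3})$ [1]. Through Pinsker's inequality this yields a search regret of order $\tau^{2/3}$, and tightness means that this route cannot give more. We know of no corresponding guarantee for taxonomies or for catalogs with several attributes.

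In this paper, we assume only that the prior respects the symmetries of the catalog. Ignoring lower-order factors, our results are as follows. Regret is measured in units of one worst-case search.

| Catalog | Regret against the correct prior | Interactions to match its first $n$ |
|---|---|---|
| flat | $\sqrt\tau$ | $n$ |
| taxonomy of depth $h\ge2$ | $\tau/(\ln^{(h-1)}\tau)^{\Theta(1)}$ | $n$ |
| $w\ge2$ crossed attributes | $\tau$ | $n^w$ |

Here $\ln^{(j)}$ is the $j$-fold iterated logarithm. The first rate improves on $\tau^{2/3}$ because search does not need individual probabilities. We show that, for every pool, it needs only the total mass of the items seen at least $k$ times, for each $k$.

## 2 Model

We follow the notation of [16]. The catalog $\Phi$ has $M$ items, and any two are separated by some question in the pool $\mathcal Q$. A policy $T$ is a decision tree that identifies each target $\phi$, using $N(T,\phi)$ questions. For a distribution $\mu$, let

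$$N(T,\mu)=\mathbb E_{\phi\sim\mu}N(T,\phi),\qquad V(\mu)=\min_T N(T,\mu).$$

The function $V$ is concave. The system has a default policy $T_{\rm def}$ that never asks more than $D$ questions. One can always take $D\le|\mathcal Q|$, and $D=\lceil\log_2M\rceil$ if all questions are allowed. It also has a deterministic solver that maps $\mu$ to a policy of cost at most $C\,V(\mu)$. An exact solver has $C=1$, and $C=O(\log M)$ is achievable in polynomial time [9].

The preference $\pi^*$ is drawn from a prior $\mathbb P_0$, and the targets $\phi_1,\phi_2,\dots$ are i.i.d. from $\pi^*$. In interaction $t=0,1,\dots$, the system has seen $t$ targets and applies a policy $T_t$. Define

$$\pi_t=\mathbb E[\pi^*\mid\phi_1,\dots,\phi_t],\qquad \beta_t=\mathbb E\,V(\pi_t).$$

Then $\beta_t$ is the cost of the exact algorithm of [16] with the correct prior, and no learner does better. Our learner is not told $\mathbb P_0$. Its scaled regret is

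$$\mathbf{Reg}(\tau,C)=\sum_{t=0}^{\tau-1}\big(\mathbb E\,N(T_t,\pi^*)-C\beta_t\big).$$

Since $D\ge\beta_0\ge\beta_1\ge\dots\ge0$, a delay of $d$ interactions is cheap:

$$\sum_{t<\tau}\big(\beta_{\max(t-d,0)}-\beta_t\big)\le dD. \tag{1}$$

The structure of the catalog is a known group $G$ of permutations of $\Phi$. A prior is *invariant* if relabeling the items by any $g\in G$ preserves it. We allow all invariant priors, and the pool need not be symmetric. In particular, the prior may be a random relabeling of one fixed preference. The benchmark then knows everything about the user except the labels.

Two families of groups are of special interest.

**Classes.** The items are divided into $r$ classes, and $G$ permutes each class freely. The case $r=1$ is a flat catalog. For $r=M$ every prior is invariant, and point-mass priors give the frequentist regret of [16].

**Schemas.** A schema $S$ is a finite nonempty partially ordered set of attributes. The relation $i\prec j$ means that $j$ refines $i$, as subgenre refines genre. Incomparable attributes, such as cuisine and neighborhood, are *crossed*. Attribute $j$ has $b_j\ge1$ values, and $\Phi=\prod_j[b_j]$. An element of $G$ permutes the values of each attribute $j$ separately for each assignment of the attributes $i\prec j$. This group is the generalized wreath product [5]. The *width* $w$ is the largest number of pairwise crossed attributes. If $w=1$, then $S$ is a chain, and the catalog is a taxonomy of depth $h=|S|$ with $G$ its group of tree automorphisms. The invariant priors are then the hierarchically exchangeable ones [4].

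## 3 Prior-free learning algorithms

We first limit the depth of the solver's output. Given $T$, $\mu$ and an integer $J\ge1$, let $T^j$ follow $T$ for $2jD$ questions and then switch to $T_{\rm def}$. With $x_j=\mu\{\phi:N(T,\phi)>2jD\}$, we have

$$N(T^j,\mu)-N(T,\mu)\le Dx_j-2Dx_{j+1}.$$

Either the right side is nonpositive for some $j<J$, or $x_J\le2^{-J}$. Hence any policy can be *truncated* to depth $L=(2J+1)D$ at an extra cost of at most $2^{-J}D$. Let $\mathsf{Solve}_J(\mu)$ be the truncated output of the solver.

Our first algorithm treats catalogs with classes. It estimates the mass of the items seen at least $k$ times. The Good–Turing estimate of this mass is too noisy for large $k$, so we remove its high frequencies. Smoothing of this kind appears in [2], and monotone corrections of empirical Bayes rules appear in [15].

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$; only in this formula is $\pi$ a number. In interaction $t$, set $f_0(x)=x$, and for $1\le k\le t$ set

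$$\theta_k=\min\Big\{1,\sqrt{\tfrac{16\ln t}{k}}\Big\},\qquad \kappa_k(x)=e^{-(x-k)^2/k}\int_{-\theta_k/2}^{\theta_k/2}\mathrm e\big((x-k)y\big)\,dy,$$

$$f_k(x)=x\,\mathbf 1\{x\ge k\}-k\,\kappa_k(x)\,\mathbf 1\{x\ge k/2\}.$$

Fix an order on each class, and call its positions *slots*. An element $g\in G$ places item $g(i)$ in slot $i$.

---
**Algorithm 1** Discovery by Ranks (interaction $t$)

1. If $t<100$, apply $T_{\rm def}$ and stop. Set $\lambda=t-2\sqrt{t\ln t}$ and $J=\lceil\log_2t\rceil$. Draw $n\sim\mathrm{Poisson}(\lambda)$. If $n>t$, apply $T_{\rm def}$ and stop.
2. Let $c(\phi)$ count $\phi$ among the first $n$ targets. Draw $\sigma\in G$ uniformly among those for which $\bar c=c\circ\sigma$ is nonincreasing along each class.
3. Call a distribution $q$ on slots *sorted* if $\bar c(i)\ge\bar c(i')$ implies $q(i)\ge q(i')$ within each class. By linear programming, find from $\bar c$ a sorted $\hat p$ that minimizes
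$$\delta(q)=\sum_{\text{classes }K}\ \max_{0\le k\le t}\Big|\sum_{i\in K}\Big(q(i)\mathbf 1\{\bar c(i)\ge k\}-\frac{f_k(\bar c(i))}{\lambda}\Big)\Big|.$$
4. Let $\tilde y(i)$ be the average of $N\big(\mathsf{Solve}_J(\hat p\circ g^{-1}),g(i)\big)$ over $t^2\lceil\ln2M\rceil$ independent uniform $g\in G$. Choose $\rho\in G$ so that $\tilde y\circ\rho$ is nondecreasing along each class.
5. Apply $\mathsf{Solve}_J(\hat p\circ\rho\circ\sigma^{-1})$.
---

Step 4 gives the most frequent items the slots that the solver serves fastest on average.

Our second algorithm applies to any group. It groups the items that no invariant prior can tell apart, and measures each group on fresh data.

---
**Algorithm 2** Discovery by Cells (parameters $n$, $m$, $\varepsilon$)

1. Let $G'$ be the subgroup of $G$ that preserves the counts of the first $n$ targets, or the smaller subgroup that fixes each of these targets. Call its orbits *cells*.
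2. Give each cell its frequency among the next $m$ targets, and spread this mass evenly over the cell. Call the result $\hat\pi$.
3. Apply $\mathsf{Solve}_J(\hat\pi)$ with $J=\lceil\log_2(1/\varepsilon)\rceil$.
---

With a polynomial-time solver, Algorithm 1 runs in polynomial time. So does Algorithm 2 in both of our uses for schemas, where the proofs describe the cells explicitly.

## 4 Performance of prior-free learning algorithms

We state three theorems and then prove them. In the first, the size of the catalog enters only through the length $D$ of one search.

**Theorem 1:** *For a catalog with $r$ classes, every pool, every invariant prior and every $\tau\ge2$, Algorithm 1 has*

$$\mathbf{Reg}(\tau,C)=O\big(CD\sqrt{r\tau}\,\ln^2\tau\big).$$

*Conversely, for $r=1$ and for each even $r\ge16$, there are a catalog and a pool on which, for all large $\tau$, every learner has $\mathbf{Reg}(\tau,1)=\Omega(D\sqrt{r\tau})$ under some invariant prior.*

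For a schema $S$, define the price of not knowing the prior as

$$R_S(\tau)=\sup_{(b_j),\,\mathcal Q}\ \inf_{\text{learner}}\ \sup_{\text{invariant }\mathbb P_0}\ \mathbf{Reg}(\tau,1)/D,$$

where $M\ge2$ and $D$ is the least worst-case depth of a policy.

**Theorem 2:** *Fix a schema $S$ and let $\tau\to\infty$.*

*(a) If $S$ has one attribute, then $\Omega(\sqrt\tau)\le R_S(\tau)\le O(\sqrt\tau\ln^2\tau)$.*

*(b) If $S$ is a taxonomy of depth $h\ge2$, then, with $\ell=\ln^{(h-1)}\tau$,*

$$\Omega\Big(\frac{\tau}{\ell^{3/2}\sqrt{\ln\ell}}\Big)\le R_S(\tau)\le O\Big(\frac{\tau\ln\ell}{\ell^{1/3}}\Big).$$

*(c) For every other schema, $R_S(\tau)=\Theta(\tau)$.*

The last theorem gives the learner more interactions than the benchmark. Let $s(n)$ be the largest number of orbits on $\Phi$ of the pointwise stabilizer in $G$ of at most $n$ items.

**Theorem 3:** *Let $G$ be any permutation group and let $n\ge1$.*

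*(a) For every pool, every invariant prior and $0<\varepsilon\le1/2$, Algorithm 2 with $n+\lceil s(n)/\varepsilon^2\rceil$ targets has expected cost at most $C\beta_n+O(CD\varepsilon\ln(1/\varepsilon))$.*

*(b) Suppose all questions are allowed, $D=\lceil\log_2M\rceil$ and $s(n)\ge2^{16}$. There is $n'=O(n\ln(nD))$ such that every learner with at most $2^{-18}s(n)$ targets has expected cost at least $\beta_{n'}+1$ under some invariant prior.*

*(c) A schema of width $w$ has $s(n)\le2^{|S|}n^w$, and $s(n)\ge n^w$ if all $b_j\ge n$. A taxonomy of depth $h$ has $s(n)\le hn+1$.*

In summary, the width of a schema decides whether the prior can be learned away, and the depth decides how fast. In a taxonomy of depth $h\ge2$, guaranteeing average regret $\varepsilon D$ takes $\exp^{(h-1)}(\varepsilon^{-\Theta(1)})$ interactions. Yet the same accuracy is available from the start to a learner with $\tilde O(h/\varepsilon^2)$ times as many interactions as the benchmark.

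### 4.1 Upper bound for classes

Fix $t\ge100$, so that $\lambda\ge t/2$. Let $p^*=\pi^*\circ\sigma$. For the analysis, define $c$, $\sigma$ and $\delta$ from the infinite target sequence even when $n>t$.

**Lemma 1:** $\mathbb E\,\delta(p^*)=O(\sqrt{r/t}\,\ln t)$.

*Proof.* Condition on $\pi^*$. The counts are independent, and the count $c$ of item $\phi$ is Poisson with mean $a=\lambda\pi^*(\phi)$. Put $Z_k(\phi)=f_k(c)-a\mathbf 1\{c\ge k\}$. Then

$$\lambda\,\delta(p^*)=\sum_K\max_k\Big|\sum_{\phi\in K}Z_k(\phi)\Big|.$$

*Bias.* We claim that $|\mathbb EZ_k|\le24a/t$. Clearly $\mathbb EZ_0=0$. For $k\ge1$, the identity $a\Pr(c\ge k)=\mathbb E[c\mathbf 1\{c\ge k+1\}]$ gives

$$\mathbb EZ_k=k\,\mathbb E\big[(\mathbf 1\{c=k\}-\kappa_k(c))\,\mathbf 1\{c\ge k/2\}\big]. \tag{2}$$

If $\theta_k=1$, then $\kappa_k(c)=\mathbf 1\{c=k\}$ and (2) vanishes. So assume $k>16\ln t$.

If $a\le k/8$, the Chernoff bound gives

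$$|\mathbb EZ_k|\le k(2ea/k)^{k/2}\le8a(e/4)^{k/2}\le8a/t.$$

Now let $a>k/8$. Let $Y$ be the centered Gaussian with $\mathbb E\,\mathrm e(xY)=e^{-x^2/k}$. Its variance is below $1/(16k)$. For integer $c$,

$$\mathbf 1\{c=k\}-\kappa_k(c)=\mathbb E_Y\int_{\theta_k/2\le|y|\le1/2}\mathrm e\big((c-k)(y+Y)\big)\,dy.$$

The Poisson law satisfies $|\mathbb E\,\mathrm e(cz)|\le e^{-8a\|z\|^2}$, where $\|z\|$ is the distance to the nearest integer. When $|Y|\le\theta_k/4$ we have $\|y+Y\|\ge\theta_k/4$, so this bound is at most $e^{-a\theta_k^2/2}\le1/t$. Also $\Pr(|Y|>\theta_k/4)\le2t^{-8}$. Finally, dropping the cutoff $\mathbf 1\{c\ge k/2\}$ changes the expectation in (2) by at most $e^{-k/4}\le t^{-4}$. Hence $|\mathbb EZ_k|\le3k/t\le24a/t$.

*Fluctuation.* Since $k|\kappa_k|\le\sqrt{16k\ln t}$, and this term is present only for $k\le2c$,

$$\max_k|Z_k|\le|c-a|+\sqrt{32c\ln t},\qquad \mathbb E\max_kZ_k^2\le66\,a\ln t.$$

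Symmetrization and the maximal inequality for $t+1$ Rademacher sums give

$$\mathbb E\max_k\Big|\sum_{\phi\in K}(Z_k-\mathbb EZ_k)\Big|\le2\sqrt{2\ln(2t+2)}\,\sqrt{66\lambda\pi^*(K)\ln t}.$$

Add the bias, divide by $\lambda$, and use $\sum_K\sqrt{\pi^*(K)}\le\sqrt r$. ∎

*Proof of the upper bound in Theorem 1.* Condition on $\bar c$, with $n\le t$. The law of $c$ is invariant, so $\sigma$ is now uniform on $G$. By invariance of the prior, $p=\pi_n\circ\sigma$ depends only on $\bar c$, and it equals $\mathbb E[p^*\mid\bar c]$.

The vector $p$ is sorted. Indeed, take two items of one class with counts $i\ge j$ and true probabilities $x,x'$. Let $W\ge0$ be the likelihood factor of the other items. Their posterior means differ by a positive multiple of the prior expectation

$$\mathbb E\big[(x-x')x^ix'^jW\big]=\tfrac12\,\mathbb E\big[(x-x')(x^ix'^j-x^jx'^i)W\big]\ge0.$$

Since $\delta$ is convex, it follows that $\delta(\hat p)\le\delta(p)\le\mathbb E[\delta(p^*)\mid\bar c]$.

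Let $z\in[0,L]^\Phi$ be nondecreasing along each class. Summation by parts bounds the contribution of a class to $|\langle p-\hat p,z\rangle|$ by $2L$ times the largest absolute prefix sum of $p-\hat p$ in that class. Both vectors are constant on runs of equal counts, so this maximum is attained at a set $\{\bar c\ge k\}$. Therefore

$$|\langle p-\hat p,z\rangle|\le2L\big(\delta(p)+\delta(\hat p)\big)\le\Delta:=4L\,\delta(p). \tag{3}$$

A *rule* $U$ assigns a policy of depth at most $L$ to each $g\in G$. Its *profile* is $y^U(i)=\mathbb E_gN(U(g),g(i))$, with $g$ uniform. The rule $g\mapsto U(g\rho^{-1})$ has profile $y^U\circ\rho$. Thus a profile sorted within classes is again a profile, even if the pool has no symmetry.

Put $\bar V(q)=\mathbb E_gV(q\circ g^{-1})$. Every profile $z$ satisfies $\bar V(q)\le\langle q,z\rangle$.

We first compare $\bar V(\hat p)$ with $\bar V(p)$. Let $U(g)$ be the truncated optimal policy for $p\circ g^{-1}$, and let $z$ be its profile sorted increasingly within classes. By (3) and the rearrangement inequality,

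$$\bar V(\hat p)\le\langle\hat p,z\rangle\le\langle p,z\rangle+\Delta\le\langle p,y^U\rangle+\Delta\le\bar V(p)+2^{-J}D+\Delta. \tag{4}$$

Next let $y$ be the profile of $g\mapsto\mathsf{Solve}_J(\hat p\circ g^{-1})$, and let $\eta=\|\tilde y-y\|_\infty$. Hoeffding's inequality gives $\mathbb E\eta\le L/t$. Given $\bar c$ and the draws of step 4, the expected cost of step 5 is $\langle p,y\circ\rho\rangle$. Apply (3) and rearrangement to $\tilde y\circ\rho$:

$$\langle p,y\circ\rho\rangle\le\langle\hat p,\tilde y\circ\rho\rangle+\Delta+\eta\le\langle\hat p,y\rangle+\Delta+2\eta\le C\bar V(\hat p)+2^{-J}D+\Delta+2\eta. \tag{5}$$

We have $\mathbb E[\bar V(p)\mid n]=\beta_n$. Moreover, $n$ lies in $[t-4\sqrt{t\ln t},\,t]$ except with probability $2/t^2$. Set $d=\lceil4\sqrt{\tau\ln\tau}\rceil$. Since $L=O(D\ln t)$, Lemma 1, (4) and (5) give

$$\mathbb E\,N(T_t,\pi^*)\le C\beta_{\max(t-d,0)}+O\big(CD\sqrt{r/t}\,\ln^2t\big).$$

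Sum over $t<\tau$ and use (1). ∎

### 4.2 Upper bounds for cells

**Lemma 2:** *If there are always at most $u$ cells, $\varepsilon\le1/2$ and $m\ge u/\varepsilon^2$, then Algorithm 2 has expected cost at most $C\beta_n+O(CD\varepsilon\ln(1/\varepsilon))$.*

*Proof.* Let $\tilde\pi$ be the posterior mean given the first $n$ targets and the cells of the next $m$. The prior and the likelihood are both $G'$-invariant, so $\tilde\pi$ is constant on cells. By Jensen's inequality,

$$\mathbb E\|\hat\pi-\tilde\pi\|_1\le\mathbb E\sum_{\text{cells }O}|\hat\pi(O)-\pi^*(O)|\le\sqrt{u/m}\le\varepsilon.$$

Put $E=2^{-J}D+L\|\hat\pi-\tilde\pi\|_1$. The applied policy $T$ has conditional cost $N(T,\tilde\pi)\le CV(\hat\pi)+E$. Truncating an optimal policy for $\tilde\pi$ shows that $V(\hat\pi)\le V(\tilde\pi)+E$. Concavity gives $\mathbb EV(\tilde\pi)\le\beta_n$. ∎

Theorem 3(a) follows with $u=s(n)$.

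*Proof of Theorem 3(c).* Fix a set $A$ of at most $n$ items. Let $I(\phi)$ be the set of attributes $j$ such that $\phi$ agrees with some $a\in A$ on all $i\preceq j$. The stabilizer of $A$ preserves $I(\phi)$ and the values of $\phi$ on it.

Conversely, suppose $\phi$ and $\psi$ have the same set $I$ and the same values on it. For each $j\notin I$, swap the values $\phi_j$ and $\psi_j$ in the context $(\phi_i)_{i\prec j}$. This maps $\phi$ to $\psi$. If some $a\in A$ has this context, then all $i\prec j$ lie in $I$, so $\psi$ has it too. Since $j\notin I$, we get $a_j\notin\{\phi_j,\psi_j\}$. Hence the map fixes every $a\in A$.

An orbit is therefore determined by the at most $w$ maximal attributes of $I$ and one witness in $A$ for each. This gives $s(n)\le2^{|S|}n^w$, and $s(n)\le hn+1$ for a chain.

For the lower bound, let the $i$-th element of $A$ have value $i$ on $w$ pairwise crossed attributes and value 1 elsewhere. The $n^w$ items with values in $[n]$ on those attributes and 1 elsewhere lie in distinct orbits. ∎

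*Proof of the upper bound in Theorem 2(b).* We use the count-preserving subgroup. Let $u_h(n)$ be the largest number of cells in a taxonomy of depth $h$ with total count $n$. The *shape* of a subtree is its class under count-preserving isomorphism. The number of cells is a sum over the distinct shapes among the children of the root, each contributing its own number of cells.

If $z$ shapes of children have total count at most $k$, then

$$u_h(n)\le z\,(1+hk)+n\sup_{j>k}u_{h-1}(j)/j.$$

Counting distinct values gives $u_1(n)\le1+\sqrt{2n}$. For $h=2$, shapes are integer partitions, so $z=O(e^{3\sqrt k})$. Taking $k=(\ln n)^2/36$ gives $u_2(n)=O(n/\ln n)$.

For $h\ge3$, list the targets in a child from left to right. The heights of the lowest common ancestors of consecutive targets determine its shape, so $z\le h^k$. Taking $k=\frac12\log_hn$ gives, by induction, $u_h(n)=O(n/\ln^{(h-1)}n)$. The same iterated logarithms occur in counting trees of bounded depth [12].

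In interaction $t$, put $\ell_t=\ln^{(h-1)}t$, $m=\lceil t\ell_t^{-1/3}\rceil$ and $n=t-m$. Use $T_{\rm def}$ while $t$ is below a constant. Lemma 2 applies with $\varepsilon=\Theta(\ell_t^{-1/3})$. Summing over $t$ and using (1) gives $\mathbf{Reg}(\tau,C)=O(CD\tau\ell^{-1/3}\ln\ell)$. ∎

### 4.3 Lower bounds

Each lower bound uses a family of preferences $\pi_\xi$. The prior $\mathbb P_\xi$ relabels $\pi_\xi$ by a uniform $g\in G$. We average over a uniform $\xi$ and reveal $g$ to the learner, which can only help it. The benchmark knows $\xi$ and must infer $g$. Recall that every term of $\mathbf{Reg}(\tau,1)$ is nonnegative.

**Lemma 3:** *Split $B$ symbols into pairs, and let $\xi$ select one heavy symbol in each pair uniformly and independently. Let $q_\xi$ give probability $(1+\varepsilon)/B$ to heavy symbols and $(1-\varepsilon)/B$ to light ones. Let $v$ be the expected position of a sample when the heavy symbols are listed first. If $\varepsilon\le1/2$ and $t\varepsilon^2\le B/16$, then in any list computed from $t$ samples, a fresh sample has expected position at least $v+\varepsilon B/64$.*

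*Proof.* We use Assouad's method. Reversing one pair changes the law of the samples by relative entropy at most $8t\varepsilon^2/B\le1/2$, and so by total variation at most $1/2$. Hence the number $k$ of pairs listed with the light symbol first has $\mathbb Ek\ge B/8$.

Call a light symbol preceding a heavy one an inversion. Each of the $k$ pairs is an inversion. Any two of them give another, because the earlier light symbol precedes both heavy ones. So there are at least $k^2/2$ inversions. Each adds $2\varepsilon/B$ to the expected position, and Jensen's inequality finishes the proof. ∎

In the *singleton pool*, the questions are "is it $\phi$?". A policy without wasted questions is a list, and $N=\min(\text{position},M-1)$.

*Proof of the lower bounds in Theorem 1.* For even $r\ge16$, use the singleton pool with $M=B=r$ and $\varepsilon=\frac14\sqrt{r/\tau}$. By Lemma 3, each interaction has regret at least $\varepsilon B/64-2\varepsilon/B\ge\varepsilon D/128$.

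For $r=1$, take four items and allow all questions, so $D=2$. Let

$$\pi_\pm=(0.36\pm\varepsilon,\ 0.28,\ 0.18\mp\varepsilon/2,\ 0.18\mp\varepsilon/2).$$

A balanced tree costs 2, and the best unbalanced tree costs $2\mp2\varepsilon$. Let $\varepsilon$ be a small constant times $\tau^{-1/2}$, so that the two sample laws are within total variation $1/2$. In each interaction the learner picks the wrong kind of tree with probability at least $1/4$, and then loses at least $2\varepsilon$. The benchmark knows the sign and can find the two heaviest items from the counts, so $\beta_t\le V(\pi_\pm)+O(e^{-\Omega(t)})$. The regret is at least $\varepsilon\tau/2-O(1)$. ∎

This also completes Theorem 2(a).

*Proof of Theorem 2(c).* The default policy gives $R_S(\tau)\le\tau$. For the lower bound, give two crossed attributes $b$ values each, and all other attributes one value. Take the least even $b$ with $M=b^2\ge4\tau$. Use the singleton pool and $\pi_\xi=q_\xi$, with $B=M$ and $\varepsilon=1/2$. By Lemma 3, the learner pays at least $v+M/128-1$ per interaction.

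For fixed $\xi$, the chain rule gives

$$\sum_{t<\tau}\mathbb E\,\mathrm{KL}(\pi^*\|\pi_t)\le\ln|G|\le2b\ln b.$$

Also $V(\pi_t)\le v+M\,\mathrm{TV}(\pi_t,\pi^*)$. By the Pinsker and Cauchy–Schwarz inequalities, $\sum_{t<\tau}\beta_t\le\tau v+M\sqrt{\tau b\ln b}$. The regret is at least $(1/128-o(1))M\tau$, and $D<M$. ∎

*Proof of the lower bound in Theorem 2(b).* We write the address of each category into the probabilities below it, using an error-correcting code at every level. The benchmark reads the address and looks up whether the category is heavy. The square-spaced weights at the bottom level are as in lower bounds for profile redundancy [1].

*Construction.* For an even $b$, put $b_h=b$ and $b_j=\lceil8\ln(2b_{j+1})\rceil$ for $j=h-1,\dots,1$. Write $m=b_1$. A node at height $j\ge2$ has $b_j$ children. A node at height 1, called a *shelf*, holds $m$ *marker* items and one *filler* item. There are $B=b_2\cdots b_h$ shelves. The pool has one membership question for each shelf and each item, so $D\le B+m$.

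For $1\le j<h$, the Gilbert–Varshamov bound gives at least $e^{b_j/8}\ge2b_{j+1}$ binary words of length $b_j$ at pairwise distance greater than $b_j/4$. Assign a distinct word to each *name* in $[b_{j+1}]\times\{0,1\}$.

The $i$-th child of the root is named $(i,0)$. Below that, the $i$-th child of a named node is named $(i,x)$, where $x$ is the $i$-th bit of the node's word. Fillers have no name. A marker named $(i,x)$ has weight $a^2$, where $a=2i-1+x$. The filler brings the weight of its shelf to $Z=8m^3$, so its own weight is at least $4m^3$.

The preference $\pi_\xi$ picks a shelf from $q_\xi$ and then an item in proportion to its weight. Choose the largest even $b$ with $96BZ\ln m\le\tau$, and set $\varepsilon=\frac14\sqrt{B/\tau}$. Then

$$m=\Theta(\ell),\qquad \varepsilon=\Theta\big((m^3\ln m)^{-1/2}\big),\qquad m=o(\varepsilon B).$$

*The learner.* Each question concerns one shelf. Follow a policy along the answers "no", and list the shelves in the order in which they are first asked about. A target cannot be identified before its shelf is asked about, so its cost is at least the position of its shelf. The choice within a shelf says nothing about $\xi$. By Lemma 3, the learner pays at least $v+\varepsilon B/64$.

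*The benchmark.* Let $\tau/2\le t<\tau$ and $\lambda=t/(BZ)\ge48\ln m$. The count $c$ of a marker has mean $(1\pm\varepsilon)\lambda a^2$. By the Chernoff bound, it is within $\lambda a/2$ of its mean except with probability $2e^{-\lambda/24}\le2/m^2$. Since $\varepsilon<1/(8m)$, the nearest integer to $\sqrt{c/\lambda}$ is then $a$. With no larger failure probability, a filler has $\sqrt{c/\lambda}>2m+1$.

Call a shelf *good* if these events hold for all of its items. Its word and name can then be read off. Call a higher node good if at most one eighth of its children are not good. By Markov's inequality, a node at height $j$ fails to be good with probability $O(8^j/m)$.

Decode upward. Give each non-root node the name whose prescribed set of children's names has the largest intersection with the set of decoded ones. At a good node of height $j$, the true name scores at least $7b_j/8$. Every other name scores less than $3b_j/4+b_j/8$. By induction, all good nodes are decoded correctly.

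The names on the path to a shelf give its address before relabeling. Hence an algorithm that knows $\xi$ classifies each shelf as heavy or light with error probability $O(8^h/m)=o(1)$. It asks about the shelves it believes heavy first, and then about the items of the shelf it finds. A misclassified shelf causes at most $B$ inversions, so

$$\beta_t\le v+o(\varepsilon B)+m=v+o(\varepsilon B).$$

Each interaction with $t\ge\tau/2$ therefore has regret $\Omega(\varepsilon D)$. ∎

*Proof of Theorem 3(b).* The benchmark will locate a few landmarks among its targets, as in sample compression for distributions [3]. Entropy $H$ is measured in bits.

Choose a nonempty set $A$ of at most $n$ items whose stabilizer has $s(n)$ orbits. Form $k=\lfloor s(n)/2^{16}\rfloor$ disjoint blocks of $2^{16}$ orbits, and let $\xi$ select one orbit in each block. Let $\nu_\xi$ pick a uniform block and then a uniform item of its selected orbit. Let $\pi_\xi$ be the equal mixture of $\nu_\xi$ and the uniform distribution on $A$. Put

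$$H_\xi=\tfrac12\log_2|A|+\tfrac12H(\nu_\xi),\qquad\text{so that}\quad H(\pi_\xi)\le H_\xi+1.$$

*The learner.* It has seen $t\le k/2$ targets. Reveal also the mixture component of every target, including the next one. If the next one comes from $\nu_\xi$, its block has not been drawn before with probability at least $1/2$. The selected orbit then carries 16 further bits. So the conditional entropy of the next target, and with it the expected number of questions, is at least $\mathbb EH_\xi+4$.

*The benchmark.* Fix $\xi$ and let $m=\lceil2n\ln D\rceil$. Since $\pi_\xi$ is invariant under the stabilizer of $A$, the items $g(a)$ for $a\in A$ determine $\pi^*$. Each is absent from the first $m$ targets with probability at most $e^{-m/(2n)}\le1/D$. Describing it by its position when present, and by $D$ bits otherwise, gives

$$H(\pi^*\mid\phi_1,\dots,\phi_m)\le E:=n\big(\log_2(m+1)+1\big).$$

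Let $I_t=H(\phi_{t+1}\mid\phi_1,\dots,\phi_t)-H(\pi_\xi)$. This is the conditional mutual information between $\phi_{t+1}$ and $\pi^*$. It is nonincreasing in $t$, and $\sum_{t\ge m}I_t\le E$. Hence $I_{n'}\le1$ for $n'=m+\lceil E\rceil=O(n\ln(nD))$. Huffman coding gives

$$\beta_{n'}\le H(\pi_\xi)+I_{n'}+1\le H_\xi+3.$$

On average over $\xi$, the gap is at least one question. ∎

## 5 Future work

Three questions remain open. The first is the exponent of $\ell$ in Theorem 2(b). Our bounds fix the height of the tower, but place this exponent only between $1/3$ and $3/2$. The second is to extend Theorem 2 from schemas to all symmetry groups, as Theorem 3 does for extra interactions. Iterated logarithms also appear in the growth rates of monadically stable structures [6], which suggests that these structures may mark the boundary of sublinear regret. The third is to learn the prior from many users. Pretraining is known to solve Poisson empirical Bayes problems [7], and it would be useful to know how many related users are needed to avoid the tower.

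## References

[1] Jayadev Acharya, Hirakendu Das, and Alon Orlitsky. Tight bounds on profile redundancy and distinguishability. In *Advances in Neural Information Processing Systems 25*, 2012.

[2] Jayadev Acharya, Ashkan Jafarpour, Alon Orlitsky, and Ananda Theertha Suresh. Optimal probability estimation with applications to prediction and classification. In *Conference on Learning Theory*, 2013.

[3] Hassan Ashtiani, Shai Ben-David, Nicholas Harvey, Christopher Liaw, Abbas Mehrabian, and Yaniv Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. In *Advances in Neural Information Processing Systems 31*, 2018.

[4] Tim Austin and Dmitry Panchenko. A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probability Theory and Related Fields*, 159, 2014.

[5] R. A. Bailey, Cheryl Praeger, C. A. Rowley, and T. P. Speed. Generalized wreath products of permutation groups. *Proceedings of the London Mathematical Society*, 47, 1983.

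[6] Samuel Braunfeld. Monadic stability and growth rates of ω-categorical structures. *Proceedings of the London Mathematical Society*, 124, 2022.

[7] Nick Cannella, Anzo Teh, Yanjun Han, and Yury Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.

[8] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[9] Anupam Gupta, Viswanath Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 42(3), 2017.

[10] Yanjun Han, Jonathan Niles-Weed, Yandi Shen, and Yihong Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. Preprint, 2025.

[11] Alon Orlitsky and Ananda Theertha Suresh. Competitive distribution estimation: Why is Good–Turing good. In *Advances in Neural Information Processing Systems 28*, 2015.

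[12] Péter Pál Pach, Gabriella Pluhár, András Pongrácz, and Csaba Szabó. The number of rooted trees of given depth. *Electronic Journal of Combinatorics*, 20(2), 2013.

[13] Herbert Robbins. An empirical Bayes approach to statistics. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[14] Gregory Valiant and Paul Valiant. Instance optimal learning of discrete distributions. In *ACM Symposium on Theory of Computing*, 2016.

[15] J. C. van Houwelingen. Monotonizing empirical Bayes estimators for a class of discrete distributions with monotone likelihood ratio. *Statistica Neerlandica*, 31, 1977.

[16] Zheng Wen, Branislav Kveton, and Sandilya Bhamidipati. Learning to discover: A Bayesian approach.

[17] Zheng Wen, Branislav Kveton, Brian Eriksson, and Sandilya Bhamidipati. Sequential Bayesian search. In *International Conference on Machine Learning*, 2013.
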